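# The Worst-Case Price of Decentralization in Marginally Stable Networks Is Inverse in the Communication Speed, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare decentralized and centralized linear quadratic state feedback on an undirected network where the dynamics travel one edge per timestep and messages travel $c$ edges. The plant is assumed stabilizable and uniformly marginally stable, possibly after a local static feedback. Its matrices are bounded, the cost is local, and the cost and noise matrices have bounded condition numbers. We prove that for large $c$ the ratio of the two optimal costs is $1+O(\log c/c)$, independently of the network's size, topology and stabilizability margin. The ratio can be $1+\Omega(1/c)$, and it is unbounded if the free response may grow like a positive power of time. The upper bound extends to Kalman prediction, and to output feedback when the noise correlations are local and the Kalman error covariance is uniformly bounded.

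## 1 Introduction

Decentralized linear quadratic problems become tractable when messages travel at least as fast as the plant's own signals [2, 3, 4]. Lamperski and Lessard [1] solved the state-feedback problem on an arbitrary graph with delays. In their solution, each disturbance is handled by the growing set of nodes that have heard of it, and Riccati recursions give the optimal cost.

That formula evaluates any single instance. It does not say how much is lost relative to centralized control, or how fast a large network must be for the loss to be small. Earlier work on this question falls into two cases.

**Uniform margin.** The centralized gain often decays with distance [5, 7]. Shin, Lin, Qu, Wierman and Anitescu [6] showed that truncating it loses exponentially little. Zhou and Matias [8] proved a similar result for closed-loop responses under finite communication speed. Both assume subexponential graph growth and stabilizability at an exponential rate that is uniform in the network size.

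**Vanishing margin.** Transport, diffusion and wave networks with few actuators have modes that become arbitrarily slow as the network grows, so the preceding bounds degenerate. In related consensus and formation models, feedback of fixed range can have a cost per node that diverges [9, 10]. Structured optimal controllers are known for special passive networks [11], and synthesis methods exist for spatially invariant plants [12]. To our knowledge, no bound on the cost ratio that tends to one uniformly has appeared for this regime.

This paper proves such a bound and shows that its rate is optimal up to a logarithm. It covers every undirected graph and every stabilizable plant whose free response is uniformly bounded, possibly after local feedback. The plant matrices must be bounded, the cost local and well conditioned, and the noise well conditioned. The noise may be correlated across nodes, and the gains of each node use only nearby model data.

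**Example 1.** Consider three lines of nodes with scalar states.

```
p_0 -> p_1 -> ... -> p_c \
                          > r_1 -> ... -> r_c
  u -> q_1 -> ... -> q_c /
```

Each state moves one place to the right per timestep, and the content of $r_c$ is discarded. Node $r_1$ receives $(x^{p_c}+x^{q_c})/\sqrt2$. The only actuator is at $q_1$. Every node receives independent Gaussian noise of unit variance, and the stage cost is $|x|^2+u^2$. Messages may cross edges in either direction.

Section 2 shows that this example loses a fraction of order at least $1/c$. Sections 3 and 4 state the general problem and the results. Section 5 applies them to the model of [1], Section 6 discusses limitations, and Section 7 contains the proofs.

Three of our tools are borrowed. These are the disturbance-feedback parametrization [1, 13], the penalization of the state equation [14], and the polynomial approximation of the inverse of a sparse matrix [15], which was applied to LQR in [6]. The new ingredients are a trace inequality for Riccati equations (Lemma 9) and a way to switch between time scales without accumulating errors.

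## 2 Solution to Example 1

### 2.1 The excess cost

Let $X$ be the centralized Riccati solution. Write $|v|_X^2=v^{\mathsf T}Xv$ and $\Omega=1+B^{\mathsf T}XB$. The Riccati equation says that

$$|x|^2+u^2+|Ax+Bu|_X^2=|x|_X^2+|\Gamma(x,u)|^2,\qquad \Gamma(x,u)=\Omega^{1/2}u+\Omega^{-1/2}B^{\mathsf T}XAx .$$

Hence the expected cost of any causal policy over $N$ steps is

$$N\operatorname{tr}X+\sum_{t<N}\mathbb E|\Gamma(x_t,u_t)|^2-\mathbb E|Ax_{N-1}+Bu_{N-1}|_X^2 .$$

If the average cost is finite, the last term is $o(N)$ along a subsequence.

Take a state supported on $p_1$ and $q_1$, with values $\alpha$ and $\beta$. Every later input trails behind this state, so the best input is zero. The resulting cost is $c(\alpha^2+\beta^2)+c(\alpha+\beta)^2/2$. Thus $\Omega=1+3c/2$, and $x^{p_0}$ has coefficient $\Omega^{-1/2}c/2$ in $\Gamma$.

Node $p_0$ is at distance $2c+1$ from the actuator, so $u_t$ is independent of the newest noise at $p_0$. For every admissible policy, linear or not,

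$$\mathbb E|\Gamma(x_t,u_t)|^2\ge\frac{(c/2)^2}{1+3c/2}\ge\frac c{10}.$$

The zero input shows that $\operatorname{tr}X\le(3c+1)(2c+1)\le12c^2$. The decentralized cost is therefore at least

$$\Bigl(1+\frac1{120c}\Bigr)\operatorname{tr}X. \tag{1}$$

### 2.2 Outline of the general approach

The example suggests a heuristic. A disturbance that takes time $T$ to remove involves actuators at distance about $T$. They learn of it $T/c$ steps late, which wastes a fraction $1/c$ of the available time.

A general plant has many such time scales, and an error made at a short scale may excite a much slower mode. Our controller replans its response to each disturbance at geometrically spaced ages, each time with a longer look-ahead. The proof shows that the losses at the different scales are bounded by the terms of one telescoping sum.

## 3 Problem statement: the general case

Let $d(i,j)$ be the distance on a finite connected undirected graph. Vectors and matrices are partitioned by node, with arbitrary block sizes. A matrix $Y$ has *reach* at most $r$ if $Y^{ij}=0$ whenever $d(i,j)>r$. Reach is subadditive under products and unchanged by transposition. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

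**Problem 1.** The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=w_{-1},$$

where the $w_t\sim\mathcal N(0,W)$ are independent. The stage cost of $z=(x,u)$ is

$$\ell(z)=z^{\mathsf T}Mz,\qquad M=\begin{bmatrix}Q&S\\S^{\mathsf T}&R\end{bmatrix}.$$

Given an integer $c\ge1$, the input $u_t^i$ may be any measurable function of

$$\{x_k^j:\ 0\le k\le t-\lfloor d(i,j)/c\rfloor\}. \tag{2}$$

Let $J_c$ be the infimum of $\limsup_N\frac1N\sum_{t<N}\mathbb E\,\ell(x_t,u_t)$ over these policies.

Our assumptions involve a single constant $\kappa\ge1$.

- **(A1)** The matrices $A,B,Q,R,S$ have reach at most one. Also $\|A\|,\|B\|\le\kappa$, $I\le M\le\kappa I$ and $I\le W\le\kappa I$.
- **(A2)** Some $K^0$ with norm and reach at most $\kappa$ satisfies $\|(A+BK^0)^t\|\le\kappa$ for all $t\ge0$.
- **(A3)** The pair $(A,B)$ is stabilizable.

Assumption (A3) is purely qualitative. Assumption (A2) holds with $K^0=0$ whenever $A^{\mathsf T}EA\le E$ for some $E>0$ with condition number at most $\kappa^2$. In particular, it covers lossless and dissipative networks with any placement of actuators.

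Let $X$ be the stabilizing solution of the Riccati equation. The optimal centralized cost is $J_{\rm cen}=\operatorname{tr}(XW)$. Our assumptions place no bound on $\|X\|$.

## 4 Main results

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, such that under (A1)–(A3) and for all $c\ge C$,*

$$J_c\le\Bigl(1+C\,\frac{\log c}{c}\Bigr)J_{\rm cen}.$$

*The bound is achieved by a linear policy*

$$u_t=\sum_{s=0}^tU_sw_{t-s-1}. \tag{3}$$

*Each $U_s$ is a polynomial in $A,B,Q,R,S,K^0$ and their transposes, with coefficients depending only on $\kappa,c,s$. Its $i$th block row depends only on the model within distance $c(s+1)$ of node $i$.*

**Proof.** See Sections 7.1–7.6. ∎

Thus a speed of order $\varepsilon^{-1}\log(1/\varepsilon)$ gives relative loss at most $\varepsilon$ for all of these networks. The next theorem shows that this is nearly the best possible, and that bounded powers cannot be replaced by polynomially growing powers.

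**Theorem 2.** *Let $c\ge1$.*

1. *Some plant satisfying (A1)–(A3) with $\kappa=1$ has $J_c\ge(1+\frac1{120c})J_{\rm cen}$.*
2. *Let $0<\alpha<1$. The ratio $J_c/J_{\rm cen}$ is unbounded over plants that satisfy (A1) with $\kappa=2$, (A3), and $\|A^t\|\le1+t^\alpha$ for all $t$.*

**Proof.** Part 1 is (1), since $A$ is a nilpotent contraction in Example 1. For part 2, see Section 7.7. ∎

### 4.1 Extension to noisy measurements

Suppose that the nodes measure $y_t=Hx_t+v_t$. Assume that $H$ has reach at most one and $\|H\|\le\kappa$. Let $(w_t,v_t)$ be Gaussian white noise whose covariance $\Sigma$ has reach at most one and satisfies $I\le\Sigma\le\kappa I$. At time $t$, node $i$ knows

$$\{y_k^j:\ k<t,\ d(i,j)\le c(t-k)\}. \tag{4}$$

Let $Y$ be the steady-state error covariance of the centralized Kalman predictor. In both corollaries, $C$ depends only on $\kappa$ and $c\ge C$.

**Corollary 3 (Prediction).** *Let $u=0$, and suppose that $(A^{\mathsf T},H^{\mathsf T})$ satisfies (A2) and (A3). There are estimates $\hat x_t^i$ based on (4) with*

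$$\limsup_t\mathbb E|x_t-\hat x_t|^2\le(1+C\log c/c)\operatorname{tr}Y .$$

**Corollary 4 (Output feedback).** *Assume (A1)–(A3), that $(A,H)$ is detectable, and that $Y\le\kappa I$. Some policy based on (4) costs at most $1+C\log c/c$ times as much as the optimal strictly causal centralized LQG controller.*

**Proof.** See Appendix E for both corollaries. ∎

## 5 Specialization to an existing model

In the model of [1], every cycle of the communication graph has positive delay. Joining all nodes at distance at most $c$ by links of delay one gives the delays $\lceil d(i,j)/c\rceil$. Let $J_c'$ be the optimal cost when these delays replace those in (2). For block-diagonal $W$, this is the cost computed in [1].

No speed removes the first step of delay in this model. We therefore compare with the centralized controller that sees the state one step late, whose cost is

$$J_{\rm del}=\operatorname{tr}(QW)+\operatorname{tr}(A^{\mathsf T}XAW).$$

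**Corollary 5 (Delay constraints of [1]).** *Under (A1)–(A3) and for $c\ge C$, where $C$ depends only on $\kappa$,*

$$J_c'\le J_{\rm del}+C\,\frac{\log c}{c}\,J_{\rm cen}.$$

**Proof.** See Section 7.1. ∎

## 6 Limitations

**The rate.** A factor $\log c$ separates Theorems 1 and 2. We have not optimized the constants, and we prove no upper bound for small $c$.

**Costs and plants.** We require a uniformly positive definite cost. The results of [6, 8] allow a semidefinite state cost and do not assume (A2) for truncation, so neither class of problems contains the other.

**Output feedback.** Corollary 4 allows a vanishing control margin but requires uniformly good estimation. We do not settle the case in which both margins vanish.

**Communication.** Links are bidirectional and message sizes are not limited. The controller uses information from any distance once it has arrived.

## 7 Proof of main results

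Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

### 7.1 Disturbance-feedback representation

A *signal* is a sequence $z_t=(x_t,u_t)$, $t\ge0$. Put $x_t^+=Ax_t+Bu_t$. The *residual* $Fz$ is defined by

$$(Fz)_0=x_0,\qquad (Fz)_{t+1}=x_{t+1}-x_t^+ .$$

A *response* is a matrix-valued signal $Z=(\Phi,U)$ with $FZ=(I,0,0,\dots)$. For any vector sequence $\omega$, the convolution $Z*\omega$ has residual $\omega$. The policy (3) has average cost $\sum_t\operatorname{tr}(Z_t^{\mathsf T}MZ_tW)$.

**Lemma 6.** *If every $U_t$ has reach at most $c(t+1)-1$, then (3) is admissible for (2). If every $U_t$ has reach at most $ct$, it is admissible for the delays $\lceil d/c\rceil$.*

**Proof.** See Appendix A. ∎

Put $\Omega=R+B^{\mathsf T}XB$ and $\Gamma z=\Omega^{-1/2}(S^{\mathsf T}x+Ru+B^{\mathsf T}Xx^+)$. The Riccati equation reads $\ell(z)+|x^+|_X^2=|x|_X^2+|\Gamma z|^2$. Summing along a response gives, for every $N$,

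$$\sum_{t\le N}Z_t^{\mathsf T}MZ_t\le X+\sum_{t\le N}(\Gamma Z_t)^{\mathsf T}\Gamma Z_t. \tag{5}$$

**Proposition 7.** *Under (A1)–(A3) and for $c\ge C$, there is a response $Z$ such that $Z_t$ has reach at most $c(t+1)-1$ and*

$$\sum_{t\ge0}\|\Gamma Z_t\|_F^2\le C\,\frac{\log c}{c}\operatorname{tr}X .$$

The cost bound in Theorem 1 follows from Lemma 6, inequality (5) and $I\le W\le\kappa I$. Corollary 5 follows in the same way from the inputs $U_0'=0$ and $U_{t+1}'=U_tA$.

To prove the proposition, substitute $u=K^0x+u'$ and multiply the cost by $(1+\kappa)^2$. This scales both sides of the claimed inequality equally. After enlarging $\kappa$, we may assume in Sections 7.2–7.6 that

$$\|A^t\|\le\kappa\ \ (t\ge0),\qquad\|B\|\le\kappa,\qquad I\le M\le\kappa I,$$

and that $A,B,M$ have reach at most $\kappa$. Undoing the substitution adds at most $\kappa$ to the reach.

### 7.2 Relaxed Riccati equations

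For an integer $T\ge1$, allow the state equation to be violated at a price:

$$\|z\|_T^2=\sum_{t\ge0}\ell(z_t)+T^2\sum_{t\ge1}|(Fz)_t|^2,\qquad |v|_{X_T}^2=\min\{\|z\|_T^2:x_0=v\}.$$

This is an LQR problem with an extra input acting on every state. Minimizing over that input gives

$$|\xi|_{P_T}^2=\min_e\bigl(T^2|e|^2+|\xi+e|_{X_T}^2\bigr),\qquad P_T^{-1}=X_T^{-1}+T^{-2}I. \tag{6}$$

The Riccati equation is

$$\ell(z)+|x^+|_{P_T}^2=|x|_{X_T}^2+|\Gamma_Tz|^2, \tag{7}$$

where

$$\Omega_T=R+B^{\mathsf T}P_TB,\qquad\Gamma_Tz=\Omega_T^{-1/2}(S^{\mathsf T}x+Ru+B^{\mathsf T}P_Tx^+).$$

The matrices $X_T,P_T,\Omega_T$ are nondecreasing in $T$, and $I\le X_T\le X$. By (6) and (7), $X_T$ and $P_T$ converge to a common positive definite solution of the original Riccati equation. That solution is unique, so the limit is $X$. Accordingly, we set $\Gamma_\infty=\Gamma$ and $\Omega_\infty=\Omega$.

**Lemma 8.** *For $T'\ge T$,*

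$$X_T\le CT\,I,\qquad P_T\le X_T\le(1+C/T)P_T,\qquad P_{T'}\le C\,(T'/T)\,P_T .$$

**Proof.** See Appendix B. ∎

The next lemma is the key estimate. It charges the change in the optimal gain between two scales to the increase in the trace of the value matrix.

**Lemma 9.** *Let $T'=\Lambda T$ with $\Lambda\ge1$, and let $\Theta=\Omega_T^{-1/2}B^{\mathsf T}(P_{T'}-P_T)P_T^{-1/2}$. Then*

$$T^2\|\Theta\|_F^2\le2\Lambda^2\operatorname{tr}(P_{T'}-P_T).$$

**Proof.** Write $P=P_T$, $P'=P_{T'}$ and $D=P'-P$. Let $K$ be the gain defined by $\Gamma_T(x,Kx)=0$, and set

$$\bar A=P^{1/2}(A+BK)X_T^{-1/2},\qquad\bar B=P^{1/2}B\Omega_T^{-1/2},\qquad\bar D=P^{-1/2}DP^{-1/2}.$$

Then $\Theta=\bar B^{\mathsf T}\bar D$. Since $\ell\ge0$, equation (7) shows that $[\bar A\ \ \bar B]$ is a contraction. Hence $\bar A\bar A^{\mathsf T}+\bar B\bar B^{\mathsf T}\le I$.

Using the gain $K$ in (7) at both $T$ and $T'$ gives

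$$0\le\Delta:=X_T^{-1/2}X_{T'}X_T^{-1/2}-I\le\bar A^{\mathsf T}\bar D\bar A .$$

By monotonicity of eigenvalues,

$$\operatorname{tr}\Delta^2\le\operatorname{tr}\bigl((\bar A^{\mathsf T}\bar D\bar A)^2\bigr)\le\operatorname{tr}(\bar D\bar A\bar A^{\mathsf T}\bar D)\le\operatorname{tr}\bar D^2-\|\Theta\|_F^2. \tag{8}$$

For a lower bound, let $V=P'^{1/2}P^{-1}P'^{1/2}-I\ge0$, which has the same eigenvalues as $\bar D$. Since $X_{T'}\ge P'$, we have $\Delta\ge X_T^{-1/2}P'X_T^{-1/2}-I$. By (6), the right side has the same eigenvalues as $V-P'/T^2$.

Let $V_1$ be the positive part of $V-P'/T^2$. Using $\Delta\ge0$ and then $V_1\ge V-P'/T^2$,

$$\operatorname{tr}\Delta^2\ge\operatorname{tr}V_1^2\ge2\operatorname{tr}(VV_1)-\operatorname{tr}V^2\ge\operatorname{tr}\bar D^2-2T^{-2}\operatorname{tr}(VP'). \tag{9}$$

The relaxed cost at $T'$ is at most $\Lambda^2$ times that at $T$, so $P'\le\Lambda^2P$. Therefore

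$$\operatorname{tr}(VP')=\operatorname{tr}(D+DP^{-1}D)\le(1+\|\bar D\|)\operatorname{tr}D\le\Lambda^2\operatorname{tr}D .$$

Combining this with (8) and (9) proves the lemma. ∎

On a window shorter than $T$, the signal $\Gamma_Tz$ measures the cost of $z$ up to the effect of the residual. Define the seminorms

$$h_{T,a}(z)=\Bigl(\sum_{t<a}\ell(z_t)+|x_{a-1}^+|_{P_T}^2\Bigr)^{1/2},\qquad g_{T,a}(z)=\Bigl(\sum_{t<a}|\Gamma_Tz_t|^2\Bigr)^{1/2}.$$

**Lemma 10.** *Let $1\le a\le T$ and $r=\sqrt T\sum_{t<a}|(Fz)_t|$. Then*

$$h_{T,a}(z)\le C\bigl(g_{T,a}(z)+r\bigr),\qquad g_{T,a}(z)\le h_{T,a}(z)+Cr .$$

**Proof.** See Appendix C. ∎

### 7.3 Local plans

**Lemma 11.** *Let $0<\delta\le1/2$, and let $a=\delta T$ be an integer. There is a response $\Pi$ such that $\Pi_t$ has reach at most $C(t+T\log(1/\delta))$ and*

$$g_{T,a}(\Pi v)\le C\delta\sqrt T\,|v|\qquad\text{for all }v .$$

*Each $\Pi_t$ is given by polynomials in the blocks of $A,B,M$ and their transposes, with coefficients depending only on $\kappa,T,\delta,t$.*

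**Proof.** See Appendix D. ∎

For a matrix sequence $G$, let $\|G\|_{[a]}$ be the norm of the block lower triangular Toeplitz matrix $(G_{t-s})_{0\le s,t<a}$. This norm is nondecreasing in $a$ and submultiplicative under convolution. Superposition and the Cauchy–Schwarz inequality turn Lemma 11 into

$$\|\Gamma_T\Pi\|_{[a]}\le C\delta\sqrt{aT}. \tag{10}$$

We also need the following standard property of Fejér weights.

**Lemma 12.** *If the scalar sequence $f$ vanishes for $t\ge a$, then for every $a'$ the pointwise product $fG$ satisfies*

$$\|fG\|_{[a']}\le\|G\|_{[a]}\sum_{b=1}^ab\,|f(b+1)-2f(b)+f(b-1)| .$$

**Proof.** Comparing second differences gives

$$f(t)=\sum_{b=1}^a\bigl(f(b+1)-2f(b)+f(b-1)\bigr)(b-t)_+ .$$

There are $b$ partitions of the integers into intervals of length $b$. For each, keep only the corresponding diagonal blocks of the Toeplitz matrix of $G$. The result has norm at most $\|G\|_{[b]}$. The average over the partitions is the Toeplitz matrix of $(1-t/b)_+G_t$. Summing over $b$ proves the claim. ∎

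### 7.4 Switching between scales

Fix integers $\Lambda\ge2$ and $1/\delta\ge2$, to be chosen below. Put

$$a_k=4\Lambda^k,\qquad T_k=a_k/\delta .$$

Abbreviate $P_{T_k},\Omega_{T_k},\Gamma_{T_k}$ by $P_k,\Omega_k,\Gamma_k$. Let $\Pi^k$ be the response given by Lemma 11 for $T_k$. Define

$$p_k(t)=(4/a_k)^2\bigl(a_k/4-|t-3a_k/4|\bigr)_+,\qquad\chi_k(t)=\sum_{s>t}p_k(s).$$

The weight $p_k$ sums to one, is at most $4/a_k$, and is supported on $\mathcal S_k=(a_k/2,a_k)$. Thus $\chi_k$ equals one up to time $a_k/2$ and vanishes from time $a_k$ on. Lemma 12 gives

$$\|\chi_kG\|_{[a']}\le8\|G\|_{[a_k]},\qquad\|p_kG\|_{[a']}\le\frac{64}{a_k}\|G\|_{[a_k]}. \tag{11}$$

Define $Z^k=(\Phi^k,U^k)$ recursively by

$$Z^0=\Pi^0,\qquad Z^{k+1}=\chi_kZ^k+\Pi^{k+1}*(p_k\Phi^k). \tag{12}$$

This is the average, over switching times with law $p_k$, of following $Z^k$ and then starting the plan $\Pi^{k+1}$. Since $F(\chi_kZ^k)=FZ^k-p_k\Phi^k$, every $Z^k$ is a response.

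The responses $Z^{k+1}$ and $Z^k$ agree up to time $a_k/2$, so they have a limit $Z$. It equals $Z^k$ on $\mathcal W_k$, where

$$\mathcal W_0=[0,a_0/2],\qquad\mathcal W_{k+1}=(a_k/2,a_{k+1}/2]\supset\mathcal S_k .$$

Set $E^0=\Gamma_0\Pi^0$ and $E^{k+1}=(\Gamma_{k+1}\Pi^{k+1})*(p_k\Phi^k)$. Then

$$\Gamma_0Z^0=E^0,\qquad\Gamma_{k+1}Z^{k+1}=\chi_k\Gamma_{k+1}Z^k+E^{k+1}. \tag{13}$$

### 7.5 Errors do not accumulate

**Lemma 13.** *There is a choice of $\Lambda$, depending only on $\kappa$, such that for all $\delta\le1/C$ and all $k$,*

$$\sum_{t=1}^{a_k}P_k^{1/2}\Phi_t^k(\Phi_t^k)^{\mathsf T}P_k^{1/2}\le Ca_kT_k\,I. \tag{14}$$

**Proof.** In this proof, $C$ does not depend on $\Lambda$ or $\delta$. We show by induction that

$$\|\Gamma_kZ^k\|_{[a_k]}\le\sqrt{a_kT_k}. \tag{15}$$

For $k=0$ this follows from (10) when $\delta$ is small.

Assume (15). Let $z=Z^k*\omega$, where $\sum_{t<a_k}|\omega_t|^2\le1$. Then $\sum_{t<a_k}|(Fz)_t|\le\sqrt{a_k}$, so Lemma 10 gives

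$$h_{T_k,a_k}(z)\le C\sqrt{a_kT_k}. \tag{16}$$

Here $x^+_{a_k-1}=\sum_{s<a_k}\Phi^k_{a_k-s}\omega_s$. The terminal term in (16) therefore gives (14), and the running cost gives

$$\|\Phi^k\|_{[a_k]}\le C\sqrt{a_kT_k}.$$

By Lemma 8, $h_{T_{k+1},a_k}(z)\le C\sqrt\Lambda\,h_{T_k,a_k}(z)$. The second inequality of Lemma 10 now gives

$$\|\Gamma_{k+1}Z^k\|_{[a_k]}\le C\sqrt\Lambda\sqrt{a_kT_k}.$$

Substitute these two bounds into (13), and use (10) and (11):

$$\begin{aligned}\|\Gamma_{k+1}Z^{k+1}\|_{[a_{k+1}]}&\le C\sqrt\Lambda\sqrt{a_kT_k}+C\delta\sqrt{a_{k+1}T_{k+1}}\sqrt{T_k/a_k}\\&=C\bigl(\Lambda^{-1/2}+\delta^{1/2}\bigr)\sqrt{a_{k+1}T_{k+1}} .\end{aligned}$$

For large $\Lambda$ and small $\delta$, this proves (15) at $k+1$. ∎

From now on, $\Lambda$ is fixed and absorbed into $C$.

### 7.6 Near-optimality

For a set of times $\mathcal T$, write $\|G\|_{F,\mathcal T}^2=\sum_{t\in\mathcal T}\|G_t\|_F^2$. Put

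$$m_l=\operatorname{tr}(P_{l+1}-P_l),\qquad\mu_k=\sum_{l\ge k}\Lambda^{(k-l)/2}\sqrt{m_l}.$$

The sum of the $m_l$ telescopes and is at most $\operatorname{tr}X$. Young's convolution inequality then gives

$$\sum_k\mu_k^2\le C\operatorname{tr}X. \tag{17}$$

**The effect of longer scales.** Let $\Theta_l$ be the matrix of Lemma 9 for the pair $T_l,T_{l+1}$. For $k<j\le\infty$, the definitions give

$$\Gamma_jz=\Omega_j^{-1/2}\Omega_k^{1/2}\,\Gamma_kz+\sum_{k\le l<j}\Omega_j^{-1/2}\Omega_l^{1/2}\,\Theta_lP_l^{1/2}x^+ .$$

Each factor $\Omega_j^{-1/2}\Omega_l^{1/2}$ has norm at most one. For $l\ge k$, inequality (14) and Lemmas 8 and 9 give

$$\sum_{t<a_k}\|\Theta_lP_l^{1/2}\Phi_{t+1}^k\|_F^2\le Ca_kT_l\|\Theta_l\|_F^2\le C\delta\Lambda^{k-l}m_l .$$

Hence, for every $\mathcal T\subset[0,a_k)$ and $k<j\le\infty$,

$$\|\Gamma_jZ^k\|_{F,\mathcal T}\le\|\Gamma_kZ^k\|_{F,\mathcal T}+C\sqrt\delta\,\mu_k. \tag{18}$$

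**The effect of inexact plans.** Put $b_k=\|Z^k\|_{F,\mathcal S_k}$ and $b_{-1}=\sqrt{\operatorname{tr}X}$. Then

$$\|E^k\|_{F,[0,a_k)}\le C\sqrt\delta\,b_{k-1}. \tag{19}$$

For $k\ge1$, this follows by applying (10) to each column of $p_{k-1}\Phi^{k-1}$ and using $p_{k-1}\le4/a_{k-1}$. For $k=0$, sum the square of the bound in Lemma 11 over an orthonormal basis, and use $T_0=4/\delta$ and $X\ge I$.

On $\mathcal S_k$, equation (13) gives $\Gamma_kZ^k=E^k$. Thus (18) and (19) imply

$$\|\Gamma_{k+1}Z^k\|_{F,\mathcal S_k}\le C\sqrt\delta\,(b_{k-1}+\mu_k). \tag{20}$$

The weight $\chi_k$ vanishes on $\mathcal W_{k+1}\setminus\mathcal S_k$. So (13), (19) and (20) imply

$$\|\Gamma_{k+1}Z^{k+1}\|_{F,\mathcal W_{k+1}}\le C\sqrt\delta\,(b_{k-1}+b_k+\mu_k). \tag{21}$$

Applying (18) with $j=\infty$, we obtain

$$\begin{aligned}\|\Gamma Z\|_{F,\mathcal W_0}&\le C\sqrt\delta\,(b_{-1}+\mu_0),\\ \|\Gamma Z\|_{F,\mathcal W_{k+1}}&\le C\sqrt\delta\,(b_{k-1}+b_k+\mu_k+\mu_{k+1}).\end{aligned} \tag{22}$$

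**Closing the estimate.** The difference $Z^{k+1}-Z^k$ has zero residual and vanishes up to time $a_k/2$. Apply Lemma 10 to its columns, with $T=T_{k+1}$ and $a=a_k$, and then use (20) and (21). Since $Z^{k+1}=Z$ on $\mathcal W_{k+1}$, this gives

$$b_k\le\|Z\|_{F,\mathcal W_{k+1}}+C\sqrt\delta\,(b_{k-1}+b_k+\mu_k). \tag{23}$$

Fix $k_0$, let $N=a_{k_0+1}/2$, and define the finite sums

$$\mathcal E=\sum_{t\le N}\|\Gamma Z_t\|_F^2,\qquad\mathcal B=\sum_{k=-1}^{k_0}b_k^2 .$$

By (5), $\sum_{t\le N}\|Z_t\|_F^2\le\operatorname{tr}X+\mathcal E$. Square and sum (22) and (23), and use (17):

$$\mathcal E\le C\delta(\mathcal B+\operatorname{tr}X),\qquad\mathcal B\le C(\operatorname{tr}X+\mathcal E)+C\delta\mathcal B .$$

For small $\delta$, these inequalities give $\mathcal E\le C\delta\operatorname{tr}X$. Letting $k_0\to\infty$,

$$\sum_{t\ge0}\|\Gamma Z_t\|_F^2\le C\delta\operatorname{tr}X. \tag{24}$$

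**Reach.** By Lemma 11 and induction on (12), $Z_t^k$ has reach at most

$$C\Bigl(t+\log(1/\delta)\sum_{l\le k}T_l\Bigr).$$

For $t\in\mathcal W_k$ we have $a_k\le2\Lambda(t+1)$. Hence $Z_t$ has reach at most $C(t+1)\delta^{-1}\log(1/\delta)$.

Choose $1/\delta=\lfloor c/(C'\log c)\rfloor$, with $C'$ large in terms of $\kappa$. For large $c$, the reach is at most $c(t+1)-1$, even after undoing the substitution of Section 7.1. Now (24) proves Proposition 7.

The construction uses only sums and products of the data. Every reach bound was obtained by adding the reaches of the factors in a monomial, so it also bounds the distance to the data used in a block row. This completes the proof of Theorem 1. ∎

### 7.7 Proof of Theorem 2, part 2

Here constants depend only on $\alpha$. For a large integer $T$, take a ring of $N=\lceil T^{1+\alpha}\rceil$ nodes. Let $x^i,u^i\in\mathbb R^2$, $M=I$, $W=I$ and

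$$x_{t+1}^i=A_0x_t^i+\tfrac12(u_t^i-u_t^{i-1})+w_t^i,\qquad A_0=\begin{bmatrix}\rho&\mu\\0&\rho\end{bmatrix},$$

where $\rho=1-1/T$ and $\mu=T^{\alpha-1}$. The plant is stable. Since $t\rho^{t-1}\le\min(t,T)$, we have $\|A^t\|\le1+t^\alpha$.

**Centralized cost.** The discrete Fourier transform splits the plant into $N$ systems. System $j$ has state matrix $A_0$ and a scalar input gain of modulus $\beta=\sin(\pi j/N)$. For $j=0$ the cost is at most $CT^{1+2\alpha}$.

For $\beta>0$, any state sequence is feasible, at input cost $\beta^{-2}\sum_t|x_{t+1}-A_0x_t|^2$. Fix an integer $\tau\ge1$. From the first basis vector, use the states $(\rho^t(1-t/\tau)_+,\,0)$. From the second, use

$$\Bigl(\mu\rho^{t-1}\sum_{s<t}\varphi_s,\ \rho^t\varphi_t\Bigr),\qquad\varphi_t=\Bigl(2+\frac1\tau\Bigr)\Bigl(1-\frac t\tau\Bigr)_+-\Bigl(1+\frac1\tau\Bigr)\Bigl(1-\frac t{2\tau}\Bigr)_+ .$$

We have $\varphi_0=1$ and $\sum_t\varphi_t=0$, so these states vanish from time $2\tau$ on. The total cost is at most $C(\tau+\mu^2\tau^3+\tau^{-1}\beta^{-2})$.

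With $\tau=\lceil\min(\beta^{-1},(\mu\beta)^{-1/2})\rceil$, this is at most $C(\beta^{-1}+\mu^{1/2}\beta^{-3/2})$. Summing over $j$ gives

$$J_{\rm cen}\le C\bigl(T^{1+2\alpha}+N\log N+\mu^{1/2}N^{3/2}\bigr)\le CNT^\alpha .$$

**Decentralized cost.** Under any admissible policy, induction on $t$ shows that $x_t^i$ depends on $w_{t-s-1}^j$ only if $d(i,j)\le cs$.

Let $\xi$ be the second component of $w^j_{t-s-1}$, where $1\le s\le T\le t$. The vector $\mathbb E[x_t\xi]$ is supported on at most $3cs$ nodes. The inputs do not affect $\sum_ix_t^i$, so the first components of this vector sum to $\mu s\rho^{s-1}\ge\mu s/e$. Hence

$$|\mathbb E[x_t\xi]|^2\ge\frac{\mu^2s}{3e^2c}.$$

As $j$ and $s$ vary, the variables $\xi$ are orthonormal. Bessel's inequality gives $\mathbb E|x_t|^2\ge NT^{2\alpha}/(6e^2c)$. Thus $J_c/J_{\rm cen}\ge T^\alpha/(Cc)$, which tends to infinity with $T$. ∎

## 8 Conclusion

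For uniformly marginally stable networks with bounded, well-conditioned data, the worst-case relative cost of finite communication speed lies between orders $1/c$ and $\log c/c$. Neither a stabilizability margin nor a restriction on the undirected graph is needed. The proof compares Riccati equations at successive time scales and charges each loss to an increment of the centralized cost. Removing the logarithm remains open, as does output feedback when both margins vanish.

## Appendix A: Proof of Lemma 6

In both models, node $i$ knows $x_k^j$ at time $t\ge k$ exactly when $d(i,j)\le c(t-k)+r$. Here $r=c-1$ in the first model and $r=0$ in the second.

Assume inductively that the inputs before time $t$ are admissible. To evaluate (3), node $i$ needs $w_{k-1}^j$ only when $d(i,j)\le c(t-k)+r$. In that case it knows $x_k^j$, which suffices if $k=0$.

Let $k\ge1$, and let $l$ satisfy $d(j,l)\le1$. Then $d(i,l)\le c(t-k+1)$. By the triangle inequality, node $i$ knows at time $t$ everything that node $l$ knew at time $k-1$. It therefore knows $x_{k-1}^l$ and $u_{k-1}^l$, and the state equation determines $w_{k-1}^j$. ∎

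## Appendix B: Proof of Lemma 8

Consider the signal

$$z_t^0=\bigl((1-t/T)_+A^tv,\ 0\bigr). \tag{25}$$

Its residual is $-A^tv/T$ for $1\le t\le T$ and zero afterwards. Hence $\|z^0\|_T^2\le CT|v|^2$, which proves the first claim. The second claim follows from the first and (6).

For the third, let $z$ be the minimizer defining $|v|_{X_T}$. Apply its inputs to the noiseless plant from the state $v$, and call the resulting states $x_t'$. For $t<T$,

$$|x_t'-x_t|\le\kappa\sum_{s=1}^t|(Fz)_s|\le\kappa T^{-1/2}|v|_{X_T}.$$

Thus $\sum_{t<T}\ell(x_t',u_t)\le C|v|_{X_T}^2$, and some $s<T$ has $|x_s'|^2\le C|v|_{X_T}^2/T$. Follow this trajectory until time $s$, and then continue optimally for the parameter $T'$. The first claim gives $X_{T'}\le C(T'/T)X_T$. The second claim transfers this bound to $P_{T'}$ and $P_T$. ∎

## Appendix C: Proof of Lemma 10

First suppose that $(Fz)_t=0$ for all $t\ge1$. Let $\sigma_t=\sum_{s<t}\ell(z_s)+|x_t|_{P_T}^2$. By (7) and Lemma 8,

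$$\sigma_t+|\Gamma_Tz_t|^2\le\sigma_{t+1}\le(1+C/T)\sigma_t+|\Gamma_Tz_t|^2 .$$

Since $a\le T$, iteration gives

$$g_{T,a}(z)^2\le h_{T,a}(z)^2\le C\bigl(g_{T,a}(z)^2+T|x_0|^2\bigr). \tag{26}$$

In general, we may assume that $(Fz)_t=0$ for $t\ge a$, because later times play no role. For $s<a$, let $z^{(s)}$ vanish before time $s$, start from the state $(Fz)_s$, and then follow the noiseless plant with $\Gamma_Tz^{(s)}=0$. By (26) on the shorter window,

$$h_{T,a}(z^{(s)})\le C\sqrt T\,|(Fz)_s| .$$

The signal $z'=z-\sum_sz^{(s)}$ satisfies $Fz'=0$ and $\Gamma_Tz'=\Gamma_Tz$. Both claims follow from (26) for $z'$ and the triangle inequality. ∎

## Appendix D: Proof of Lemma 11

**Polynomial approximation.** Let $\mathcal H$ be the space of square-summable signals with $x_0=0$. On $\mathcal H$, write $\|z\|_T^2=\langle z,\mathcal Lz\rangle$. Then $I\le\mathcal L\le CT^2I$, and $\mathcal L$ has spatial reach at most $C$.

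Let $z^0$ be any square-summable signal with $x_0=v$. Define $f\in\mathcal H$ by $\langle f,\xi\rangle=\langle z^0,\xi\rangle_T$ for all $\xi\in\mathcal H$, where $\langle\cdot,\cdot\rangle_T$ is the inner product of $\|\cdot\|_T$. The relaxed optimum is $z^*=z^0-\mathcal L^{-1}f$. Orthogonality gives $\|z^0-z^*\|_T\le\|z^0\|_T$.

For $0<\varepsilon\le1/2$, a rescaled Chebyshev polynomial provides a polynomial $\pi$ of degree at most $CT\log(1/\varepsilon)$ with $|1-s\pi(s)|\le\varepsilon$ on $[1,CT^2]$. Put $\tilde z=z^0-\pi(\mathcal L)f$. The spectral theorem gives

$$\|\tilde z-z^*\|_T\le\varepsilon\|z^0\|_T. \tag{27}$$

Now take $z^0$ from (25) and $\varepsilon=\delta$, so that $\|\tilde z-z^*\|_T\le C\delta\sqrt T|v|$. Define $\Pi v$ as the trajectory of the noiseless plant from $v$ under the inputs of $\tilde z$. This response has the stated reach and polynomial form.

**Accuracy.** For $z\in\mathcal H$, equations (6) and (7) give

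$$|\Gamma_Tz_t|^2\le\ell(z_t)+T^2|(Fz)_{t+1}|^2+|x_{t+1}|_{X_T}^2-|x_t|_{X_T}^2 .$$

Summing shows that $g_{T,a}(z)\le\|z\|_T$. Since $\Gamma_Tz^*=0$, it follows that $g_{T,a}(\tilde z)\le C\delta\sqrt T|v|$.

The optimality condition in (6) is $T^2(Fz^*)_t=-X_Tx_t^*$ for $t\ge1$. Also, $|x_t^*|_{X_T}\le|v|_{X_T}$. By Lemma 8, $|(Fz^*)_t|\le C|v|/T$. Hence

$$\sum_{1\le t<a}|(F\tilde z)_t|\le\frac{Ca}T|v|+\frac{\sqrt a}T\|\tilde z-z^*\|_T\le C\delta|v| .$$

The signal $z'=\Pi v-\tilde z$ has zero inputs, zero initial state, and residual $-(F\tilde z)_t$ for $t\ge1$. Its states before time $a$ are therefore bounded by $C\delta|v|$, and $h_{T,a}(z')\le C\delta\sqrt T|v|$. Lemma 10 gives a bound of the same order for $g_{T,a}(z')$. The triangle inequality completes the proof. ∎

## Appendix E: Proof of Corollaries 3 and 4

**Corollary 3.** Apply Proposition 7 to $(A^{\mathsf T},H^{\mathsf T})$ with cost matrix $\Sigma$. The Riccati solution for these data is $Y$. Put

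$$\hat x_t=-\sum_{s<t}U_s^{\mathsf T}y_{t-s-1},$$

which respects (4). Since $\Phi_{s+1}^{\mathsf T}=\Phi_s^{\mathsf T}A+U_s^{\mathsf T}H$, telescoping gives

$$x_t-\hat x_t=\Phi_t^{\mathsf T}x_0+\sum_{s<t}\bigl(\Phi_s^{\mathsf T}w_{t-s-1}+U_s^{\mathsf T}v_{t-s-1}\bigr).$$

The mean square error tends to $\sum_s\operatorname{tr}(Z_s^{\mathsf T}\Sigma Z_s)$, and (5) gives the claim. ∎

**Corollary 4.** Let $L$ be the Kalman predictor gain, and let $c'=\lfloor c/2\rfloor$.

*A local gain.* We first find $\tilde L$ of reach at most $c'$ with

$$\|\tilde L-L\|^2\le C\log c/c. \tag{28}$$

Consider the relaxed problem for $(A^{\mathsf T},H^{\mathsf T},\Sigma)$ with initial state $v$. Since $Y\le\kappa I$, its optimum satisfies $\|z^*\|_T^2\le\kappa|v|^2$. Sum the inequality $|x_t|_Y^2\le\ell(z_t)+|x_t^+|_Y^2$ along $z^*$. The Cauchy–Schwarz inequality gives

$$|v|_Y^2\le\|z^*\|_T^2+C|v|^2/T .$$

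The unrelaxed optimum $z^\infty$ has $\|z^\infty\|_T^2=|v|_Y^2$ and first input $-L^{\mathsf T}v$. By orthogonality, $\|z^\infty-z^*\|_T^2\le C|v|^2/T$.

Inequality (27) does not use bounded powers of $A$. Apply it with $z^0=((v,0),0,0,\dots)$ and $\varepsilon=T^{-2}$. This gives $\|\tilde z-z^*\|_T\le C|v|/T$, with reach at most $CT\log T$. Define $-\tilde L^{\mathsf T}v$ as the first input of $\tilde z$. Taking $T=\lfloor c/(C'\log c)\rfloor$ for a large $C'$ proves (28).

*The controller.* Let $Z$ be given by Proposition 7 at speed $c'$, and define

$$\nu_t=\tilde L(y_t-H\tilde x_t),\qquad(\tilde x_t,u_t)=\sum_{s<t}Z_s\nu_{t-s-1}.$$

By induction, $(\tilde x_t^i,u_t^i)$ uses $y_k^j$ only when $d(i,j)\le c(t-k)-1$, and $\nu_t^i$ uses it only when $d(i,j)\le c'+c(t-k)$. The policy therefore respects (4). It also satisfies $\tilde x_{t+1}=A\tilde x_t+Bu_t+\nu_t$, so $\tilde x$ is an observer with gain $\tilde L$.

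*The cost.* The filter Riccati equation gives

$$\kappa I\ge Y\ge(A-LH)Y(A-LH)^{\mathsf T}+I+LL^{\mathsf T}.$$

Thus $L$ is bounded and $A-LH$ is exponentially stable, with constants depending only on $\kappa$. By (28), the same holds for $\tilde L$ and $A-\tilde LH$ when $c$ is large.

Let $\hat x$ be the Kalman prediction. In steady state, $\nu$ has spectral density at most $CI$, and $\hat x-\tilde x$ has covariance at most $C\|\tilde L-L\|^2I$.

The average cost is $\operatorname{tr}(XW)+\mathbb E|\Gamma(x,u)|^2$. Since $x-\hat x$ is orthogonal to the past measurements, the excess over the LQG optimum equals

$$\mathbb E|\Gamma(\hat x,u)|^2\le2\,\mathbb E|\Gamma(\tilde x,u)|^2+2\,\mathbb E|\Gamma(\hat x-\tilde x,0)|^2 .$$

The first term on the right is at most $C\sum_t\|\Gamma Z_t\|_F^2$. By the Riccati equation, the second is at most $C\|\tilde L-L\|^2\operatorname{tr}(Q+A^{\mathsf T}XA)$. Both are at most $C(\log c/c)\operatorname{tr}X$, and the LQG optimum is at least $\operatorname{tr}X$. ∎
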